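# The Message Complexity of Parallel Stochastic Optimization: When Lazy Aggregation Cannot Help, and When One Message per Worker Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many messages parallel workers must send to solve a stochastic optimization problem by a given deadline. Existing lower bounds fix the communication pattern in advance, whereas lazy aggregation and other event-triggered methods choose it from the observed gradients. Let $S$ be the number of iterations needed without noise, and let $k$ be the number of workers needed to collect enough samples in time. For bounded gradient noise and in high dimension, we prove that the minimax number of messages is $\Theta(kS)$, for smooth convex, Lipschitz convex and smooth nonconvex objectives. The lower bound allows messages of unlimited length, free broadcasts, and a trigger that knows the objective and all future samples. Hence no rule for skipping communication improves on minibatching by more than a constant factor in the worst case. The answer changes for convex objectives with isotropic Gaussian noise. Here we give a method in which every worker speaks *once*. For large $k$ it sends $\widetilde O(k)$ messages, which is optimal up to logarithmic factors.

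## 1 Introduction

Training a large model takes more stochastic gradients than one machine can compute in an acceptable time. The work is therefore spread over many machines, which must then exchange what they have learned.

### 1.1 Deadlines and the need for many workers

We consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

to be solved by $n$ workers in $T$ time steps. In each step, each worker chooses a point $x$ and receives a stochastic gradient $g(x,\xi)$, where $\xi$ is a fresh independent sample. All workers sample from the same distribution.

Two numbers describe the difficulty of (1) at accuracy $\varepsilon$. One is the number $S$ of iterations needed with exact gradients. The other is the number $N$ of samples needed to average out the noise. To meet the deadline, we need on the order of

$$k:=N/T$$

workers. A method has *linear speedup* if it succeeds with $n=O(k)$.

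### 1.2 Many workers and the need for fewer messages

Minibatch SGD, accelerated where appropriate, has linear speedup (Dekel et al., 2012; Cotter et al., 2011). It takes $O(S)$ rounds, and each of its $O(k)$ workers sends a message in every round. Each message has a fixed cost, such as waking a device or opening a connection, which compression does not remove. This leads to our question:

> *Are $kS$ messages necessary if the workers may decide for themselves when to speak?*

**Table 1.** Minimax number of messages. The parameters are defined in Section 5.1. The last column holds when $k$ and $T$ are at least $H$, where $H\asymp LR^2/\varepsilon$ in the first row and $H\asymp G^2R^2/\varepsilon^2$ in the second.

| Class | $S$ | $N$ | Bounded noise (NEW) | Gaussian noise (NEW) |
|---|---|---|---|---|
| (a) smooth convex | $\sqrt{LR^2/\varepsilon}$ | $\sigma^2R^2/\varepsilon^2$ | $\Theta(kS)$ | $\widetilde\Theta(k)$ |
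| (b) Lipschitz convex | $G^2R^2/\varepsilon^2$ | $\sigma^2R^2/\varepsilon^2$ | $\Theta(kS)$ | $\widetilde\Theta(k)$ |
| (c) smooth nonconvex | $L\Delta/\varepsilon^2$ | $\sigma^2L\Delta/\varepsilon^4$ | $\Theta(kS)$ | not treated |

## 2 Motivation and Background

The question lies between two lines of work.

### 2.1 Lazy aggregation

In lazy aggregation, a worker speaks only when its information has changed enough (Chen et al., 2018). Stochastic versions include LASG (Chen et al., 2020) and LENA (Ghadikolaei et al., 2021). In a related approach, the server selects workers according to the norms of their updates (Chen et al., 2022).

These methods save messages in experiments, and Chen et al. (2018) prove savings when the workers have very different smoothness constants. To our knowledge, it was not known whether any such rule can save messages in the worst case while keeping linear speedup.

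### 2.2 Lower bounds for fixed communication patterns

Woodworth et al. (2018) describe a parallel method by a fixed dependency graph and bound its error in terms of the depth and size of that graph. Woodworth et al. (2021) consider workers that all communicate at regular intervals. They show that linear speedup in class (a) requires $\Omega(S/\log n)$ rounds.

A bound on rounds does not say how many workers must speak in each round. In the hard instance of Woodworth et al. (2021), a stochastic gradient occasionally reveals the next of about $S$ hidden directions. If only the worker who finds a direction announces it, the directions are discovered with very few messages. A lower bound for lazy aggregation needs a different instance.

## 3 Summary of Contributions

- **Tight message complexity.** We prove that $\Theta(kS)$ messages are necessary and sufficient in all three classes, with no logarithmic gap (Theorem 5.3). The lower bound holds for randomized methods, makes no span assumption, and does not weaken when more workers are available.

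- **A lower bound against all triggers.** We place many independent hard problems side by side, so that every worker keeps finding something useful. A counting argument shows that each short communication schedule fails on most of these problems, with a probability so close to one that all short schedules fail simultaneously.

- **One message per worker under Gaussian noise.** We propose Relay, in which workers speak once each, at staggered times. It needs $O(H+k\log^4H)$ messages, and $\Omega(k)$ are necessary (Theorems 5.5 and 5.6). Unlike the guarantees for one-shot averaging (Zhang et al., 2013), ours needs neither strong convexity nor higher-order smoothness.

## 4 Triggered Protocols

A *schedule* is a set $\pi\subseteq[n]\times[T]$, where $(i,t)\in\pi$ means that worker $i$ sends a message at the end of step $t$. A message may contain everything its sender knows, and everyone receives it for free.

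The query of worker $i$ in step $t$ is the *node* $(i,t)$. The output is one more node, $\mathrm{out}:=(1,T+1)$. We write $(i,t)\prec(i',t')$ if $t<t'$ and either $i=i'$ or worker $i$ sends a message at some time in $[t,t')$. This relation is transitive, and it lists the oracle answers available at each node.

**Definition 4.1 (Triggered protocol).** A triggered protocol consists of the following measurable maps.

1. For every schedule $\pi$ and node $v$, a *rule* that computes a point $x_v$ from a common random string $\omega$ and the oracle answers at the nodes $v'\prec v$.
2. A *trigger* that selects $\pi$ as a function of the problem instance, of $\omega$, and of the samples $\xi_v$ at all nodes.

The protocol runs the rules of the selected schedule and returns $\hat x:=x_{\rm out}$. Its cost $Q$ is the supremum of $\mathbb E|\pi|$ over the instances.

### 4.1 Existing methods are triggered protocols

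Once we know who speaks when, every message of an event-triggered method is a function of $\omega$ and of the answers available to its sender. The information conveyed by silence is part of $\pi$. Thus Definition 4.1 covers lazy aggregation, adaptive client selection, local steps and gossip, provided each query uses a fresh sample. It also covers triggers that see the future.

### 4.2 The Relay method

Relay is meant for the convex classes, with the parameters of Section 5.1. Put $G=0$ in class (a) and $L=0$ in class (b).

Let $\varepsilon_0:=\varepsilon/250$. Let $H$ be the smallest power of two with

$$H\ge\max\{256,\ LR^2/\varepsilon_0,\ G^2R^2/\varepsilon_0^2\},$$

and put $\ell:=\log_2H$. Let $J$ be the largest integer for which $\gamma:=2^{-J}\ge16\ell/H$. Then $1\le J\le\ell$ and $128\le H\gamma<32\ell$. Define

$$w:=\frac{\gamma R^2}{16H\varepsilon_0},\qquad \theta:=\frac{\varepsilon_0}{\ell},\qquad \tau:=\frac\theta d,\qquad \alpha_t:=\min\Big\{1,\frac{(1+\gamma/8)^{t-1}}H\Big\}.$$

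For $j\in[J]$, put $\gamma_j:=2^{-j}$ and $\beta_j:=1-\gamma_j$. Let $w_J:=w$, and $w_j:=w/J$ for $j<J$. Define $H\times H$ matrices by

$$K_{tt'}:=\mathbf 1_{\{t'\le t\}}\sum_j w_j\beta_j^{\,t-t'+1},\qquad \Sigma_{tt'}:=\sum_jw_j\beta_j^{|t-t'|}.$$

Let $\Sigma=DD^\top$ be the Cholesky factorization. The matrix $A:=D^{-1}K$ is lower triangular, and we write $A_t$ for its $t$-th row.

**Algorithm 1 (Relay).**

1. Set $b=\lfloor T/H\rfloor$. Form disjoint cohorts $1,\dots,H$, where cohort $t$ has $n_t=\lceil\sigma^2\|A_t\|^2/(b\theta)\rceil$ workers.
2. Draw $x^1\sim\mathcal N(0,R^2I/d)$.
3. For $t=1,\dots,H$:
   - Every worker $i$ who has not yet spoken averages $b$ stochastic gradients at $x^t$, obtaining $g_i^t$.
   - Every worker $i$ in cohort $t$ sends $\sum_{t'\le t}A_{tt'}\alpha_{t'}g_i^{t'}$ and stops querying.
   - Let $y^t$ be the average of these messages, plus common Gaussian noise of variance $\tau-\frac{\sigma^2}{dbn_t}\sum_{t'}A_{tt'}^2\alpha_{t'}^2\ge0$ per coordinate.
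   - Set $x^{t+1}=x^t-\sum_{t'\le t}D_{tt'}y^{t'}$.
4. Return $\hat x=\sum_t\alpha_tx^t/\sum_t\alpha_t$.

The matrix $K$ describes a sum of momentum buffers with different decay rates, as in aggregated momentum (Lucas et al., 2019). Adding noise between the factors of $K=DA$ is the matrix mechanism of private learning (Denisov et al., 2022). We choose the factors so that noise and momentum satisfy the fluctuation–dissipation relation of statistical physics (Kubo, 1966). An entropy argument then controls the effect of the noise.

## 5 Theory

### 5.1 Assumptions

**Assumption 5.1 (Objective).** One of the following holds.

- (a) $f$ is convex and $L$-smooth, with a minimizer $x^*$ of norm at most $R$.
- (b) $f$ is convex and $G$-Lipschitz, with a minimizer $x^*$ of norm at most $R$. Here $\nabla f$ is a measurable choice of subgradient.
- (c) $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

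A protocol *solves* an instance if $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ in cases (a) and (b), and if $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ in case (c). The quantities $S$ and $N$ are given in Table 1, and $k=N/T$.

**Assumption 5.2 (Noise).** We have $\mathbb Eg(x,\xi)=\nabla f(x)$, and one of the following holds for a known $\sigma>0$.

- *Bounded noise:* $\|g(x,\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$.
- *Gaussian noise:* $g(x,\xi)=\nabla f(x)+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I/d)$.

A protocol is *$\rho$-bounded* if its rules only produce points of norm at most $\rho$. The value of $\rho$ will affect only the dimension of our hard instance. Below, $C$ is a sufficiently large absolute constant.

### 5.2 Message complexity under bounded noise

**Theorem 5.3.** Consider any of the classes (a)–(c) with bounded noise, and let $S,k\ge C$.

1. For all $n$ and $\rho$, there is a dimension $d$ in which every $\rho$-bounded triggered protocol that solves all instances has $Q\ge kS/C$.
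2. If $T\ge CS$ and $n\ge Ck$, a minibatch method solves all instances with $O(kS)$ messages. It is $\rho$-bounded for some $\rho$ independent of $d$.

Taking $n=O(k)$ gives the following consequence.

**Corollary 5.4.** In the setting of Theorem 5.3(1), every protocol with linear speedup sends $\Omega(S)$ messages per worker on average.

### 5.3 Message complexity under Gaussian noise

**Theorem 5.5.** Consider class (a) or (b) with Gaussian noise, in any dimension, and let $T\ge H$. Relay solves every instance. It uses $O(H+k\log^4H)$ workers, each of which sends exactly one vector.

**Theorem 5.6.** Consider class (a) or (b) with Gaussian noise, and let $S,k\ge C$. For every $n$, there is a dimension $d$ in which every triggered protocol that solves all instances has $Q\ge k/C$.

### 5.4 Commentary

For example, take class (a) with $L=R=\sigma=1$ and $T=H\asymp1/\varepsilon$. The minimax number of messages is $\Theta(\varepsilon^{-3/2})$ under bounded noise and $\widetilde\Theta(\varepsilon^{-1})$ under Gaussian noise, although the sample complexities have the same order. Relay uses a fixed schedule, so its saving comes from staggering the messages.

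The lower bounds use only that the trigger has finitely many choices. They therefore remain true if the workers may exchange, for free, any number of extra bits that is fixed independently of $d$.

The results have limits. The lower bounds concern high dimension and fresh samples. Methods that revisit samples of smooth losses can communicate less (Wang et al., 2017). Relay needs exactly Gaussian noise, and it matches Theorem 5.6 only up to logarithms and when $k\gtrsim H$. We leave open the Gaussian case with smaller $k$.

---

# APPENDIX

## A Proof of Theorem 5.3

We hide coordinates in random directions, following Woodworth and Srebro (2016). The oracle reveals them only with small probability, following Arjevani et al. (2023) and Woodworth et al. (2021). The new steps are the count in Lemma A.1 and the passage to all schedules at once in Lemma A.3.

### A.1 Two lemmas

**Lemma A.1.** Fix a schedule with $|\pi|\le q$, and mark each query node independently with probability $p$. The probability that there are $s$ marked nodes $v_1\prec\dots\prec v_s\prec\mathrm{out}$ is at most

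$$\Big(\frac{epT}{s}\Big(1+\frac qs\Big)\Big)^s.$$

*Proof.* There are at most $(eT/s)^s$ choices of the times $t_1<\dots<t_s$. Fix them, and put $t_{s+1}=T+1$ and $v_{s+1}=\mathrm{out}$. Let $q_l$ be the number of messages sent during $[t_l,t_{l+1})$, so that $\sum_lq_l\le q$.

Now choose the workers backwards. The worker of $v_l$ is either the worker of $v_{l+1}$ or the sender of one of these $q_l$ messages. By the AM–GM inequality, there are at most $\prod_l(1+q_l)\le(1+q/s)^s$ choices. Each resulting sequence is fully marked with probability $p^s$. ∎

Let $\Pi_h$ set all coordinates after the $h$-th to zero. On $\mathbb R^s$, it is the identity when $h\ge s$.

**Definition A.2.** A differentiable $F:\mathbb R^s\to\mathbb R$ is a *$(\delta,a)$-chain* if there is a measurable map $B:\mathbb R^s\to\mathbb R^s$ with two properties. First, $\|\nabla F-B\|\le a$ everywhere. Second, whenever $h\ge0$ and $|y_j|\le\delta$ for all $j>h$,

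$$\nabla F(y)=\Pi_{h+1}\nabla F(\Pi_{h+1}y),\qquad B(y)=\Pi_hB(\Pi_hy). \tag{2}$$

Given such a chain, let $r:=\lfloor1+\sigma^2/a^2\rfloor$, $m:=rm_0$ and $d:=msd_0$, for integers $m_0,d_0$ chosen below. Give each pair $(c,j)\in[m]\times[s]$ its own $d_0$ coordinates. Let $u_{c,j}$ have independent uniform entries $\pm d_0^{-1/2}$ on these coordinates and zeros elsewhere. These vectors are independent and orthonormal. Define

$$U_c:=[u_{c,1},\dots,u_{c,s}],\qquad y_c(x):=\sqrt m\,U_c^\top x,\qquad f(x):=\frac1m\sum_{c=1}^mF(y_c(x)). \tag{3}$$

Then $\nabla f=m^{-1/2}\sum_cU_c\nabla F(y_c)$. Hence $f$ inherits from $F$ its convexity, Lipschitz constant, smoothness constant and initial gap. If $y^*$ minimizes $F$, then $m^{-1/2}\sum_cU_cy^*$ minimizes $f$ and has norm $\|y^*\|$.

Split the $m$ copies into $m_0$ groups of size $r$. A sample $\xi\in\{0,1\}^m$ selects one uniformly random copy from each group, independently across groups. The oracle is

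$$g(x,\xi):=\frac1{\sqrt m}\sum_cU_c\Big[B(y_c)+r\xi_c\big(\nabla F(y_c)-B(y_c)\big)\Big]. \tag{4}$$

It is unbiased. Its noise is bounded, because

$$\|g-\nabla f\|^2\le\frac{a^2}m\sum_c(r\xi_c-1)^2=a^2(r-1)\le\sigma^2.$$

**Lemma A.3.** Let $m_0$ and $d_0$ be sufficiently large. Suppose that a $\rho$-bounded protocol has cost $Q$ on the instances (3)–(4), where

$$1+\frac{4Q}s\le\frac{s\sigma^2}{11a^2T}. \tag{5}$$

Then, with probability at least $1/2$ over the instance and the run, at least half of the copies satisfy $|y_c(\hat x)_s|\le\delta$.

*Proof.* Fix $\omega$ and a schedule $\pi$ with $|\pi|\le4Q$. We first study the rules for this schedule, regardless of what the trigger selects.

*Step 1: most copies make little progress.* Let $h_c(v)$ be the largest length of a sequence $v_1\prec\dots\prec v_h\prec v$ with $\xi_{v_l,c}=1$ for all $l$. Then

$$v'\prec v\quad\Longrightarrow\quad h_c(v)\ge h_c(v')+\xi_{v',c}. \tag{6}$$

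Apply Lemma A.1 with $p=1/r\le a^2/\sigma^2$. By (5),

$$\mathbb P(h_c(\mathrm{out})\ge s)\le(e/11)^s\le1/4.$$

The fractions of copies with $h_c(\mathrm{out})\ge s$ in the different groups are independent. By Hoeffding's inequality, their average exceeds $1/2$ with probability at most $e^{-m_0/8}$.

*Step 2: unrevealed directions are not guessed.* Fix all samples as well, which fixes the numbers $h_c(v)$. Consider a modified run. At node $v$ and in copy $c$, with $h=h_c(v)$, the oracle (4) uses the right-hand sides of (2) in place of $\nabla F(y_c)$ and $B(y_c)$.

The modified answer depends only on $x_v$ and on the vectors $u_{c,j}$ with $j\le h_c(v)+\xi_{v,c}$. By (6) and induction on time, $x_v$ depends only on the vectors with $j\le h_c(v)$. So for $j>h_c(v)$, the vector $u_{c,j}$ is independent of $x_v$, and Hoeffding's inequality gives

$$\mathbb P\big(|y_c(x_v)_j|>\delta\big)\le2\exp\Big(-\frac{d_0\delta^2}{2m\rho^2}\Big).$$

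There are at most $(nT+1)ms$ such events. If none occurs, then (2) and induction on time show that the modified and true runs coincide. In that case $|y_c(\hat x)_s|\le\delta$ whenever $h_c(\mathrm{out})<s$.

*Step 3: all schedules at once.* There are at most $2^{nT}$ schedules. Choose first $m_0$ and then $d_0$ so that

$$2^{nT}e^{-m_0/8}\le\frac18,\qquad 2^{nT+1}(nT+1)ms\,e^{-d_0\delta^2/(2m\rho^2)}\le\frac18.$$

With probability at least $3/4$, the conclusion then holds for every schedule of size at most $4Q$. By Markov's inequality, the trigger selects such a schedule with probability at least $3/4$. ∎

### A.2 The convex classes

We use a smoothed maximum, as in Guzmán and Nemirovski (2015). Let $\delta:=1/(16s)$ and define

$$\phi_h(y):=\max\Big\{0,\ \max_{j\le h}(1-y_j-5\delta j)\Big\},\qquad F_s(y):=\min_z\Big\{\phi_s(z)+\frac{\|z-y\|^2}{2\delta}\Big\}.$$

As a Moreau envelope, $F_s$ is convex, $1$-Lipschitz and $16s$-smooth. It satisfies $\phi_s-\delta/2\le F_s\le\phi_s$, and its minimum is $0$, attained at $(1,\dots,1)$. Moreover,

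$$y_s\le\delta\quad\Longrightarrow\quad F_s(y)\ge1-\tfrac5{16}-\tfrac32\delta\ge\tfrac12. \tag{7}$$

We check that $F_s$ is a $(\delta,1)$-chain with $B=0$. Only the case $h+1<s$ needs an argument. Let $|y_j|\le\delta$ for all $j>h$. On the ball of radius $\delta$ around $y$, each term with $j>h+1$ is smaller than term $h+1$, so $\phi_s=\phi_{h+1}$ there. Both functions are $1$-Lipschitz, so their proximal points at $y$ lie in this ball and therefore coincide.

Thus $\nabla F_s(y)$ is the gradient of the envelope of $\phi_{h+1}$, which is a function of the first $h+1$ coordinates. The same holds at $\Pi_{h+1}y$, and (2) follows.

Now take $F(y):=10\varepsilon F_s(\sqrt s\,y/R)$, rescaling the threshold accordingly. This function has a minimizer of norm $R$. It is $160\varepsilon s^2/R^2$-smooth and $a$-Lipschitz, with $a=10\varepsilon\sqrt s/R$. It lies in class (a) for $s=\lfloor S/13\rfloor$ and in class (b) for $s=\lfloor S/100\rfloor$.

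If (5) held, Lemma A.3 and (7) would give an average error of at least $\frac12\cdot\frac12\cdot5\varepsilon>\varepsilon$, so some instance would not be solved. Since $s\sigma^2/a^2=N/100$, we conclude that

$$1+4Q/s>k/1100.$$

For $S,k\ge C$, this gives $Q\ge kS/C$.

### A.3 The nonconvex class

We use the function of Carmon et al. (2020),

$$\bar F_s(y)=-\Psi(1)\Phi(y_1)+\sum_{j=2}^s\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$

Here $\Psi$ and $\Phi$ are smooth, and $\Psi$ vanishes on $(-\infty,1/2]$. The following facts are in Arjevani et al. (2023, Lemma 2):

- $\bar F_s$ is $152$-smooth, and $\bar F_s(0)-\inf\bar F_s\le12s$.
- $\|\nabla\bar F_s(y)\|_\infty\le23$ for all $y$.
- $\|\nabla\bar F_s(y)\|>1$ whenever $|y_s|\le1$.

Take $\delta=1/4$. If $|y_j|\le\delta$ for all $j>h$, the summands with $j>h+1$ vanish near both $y$ and $\Pi_{h+1}y$. This gives the first identity in (2).

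Let $i(y)$ be the last index with $|y_i|>\delta$, or $0$ if there is none. Set $B(y):=\Pi_{i(y)}\nabla\bar F_s(\Pi_{i(y)}y)$, which satisfies the second identity. The vectors $B(y)$ and $\nabla\bar F_s(y)$ can differ only in coordinates $i(y)$ and $i(y)+1$, by at most $46$ and $23$ respectively. Hence $\bar F_s$ is a $(1/4,52)$-chain.

Take $F(y):=3\varepsilon\lambda\bar F_s(y/\lambda)$, with $\lambda=456\varepsilon/L$ and $s=\lfloor S/16416\rfloor$. This function lies in class (c), and it is a chain with $a=156\varepsilon$. If (5) held, Lemma A.3 would give

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\tfrac12\cdot\tfrac12\cdot9\varepsilon^2>\varepsilon^2.$$

So (5) fails. Since $s\asymp S$ and $s\sigma^2/a^2\asymp N$, we again obtain $Q\ge kS/C$. This proves part 1.

### A.4 The upper bound

Consider $M$ iterations with minibatches of total size $b'$. The following guarantees are known (Lan, 2012; Ghadimi and Lan, 2013):

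- In class (a), accelerated SGD has error $O(LR^2/M^2+\sigma R/\sqrt{Mb'})$.
- In class (b), SGD has error $O(GR/\sqrt M+\sigma R/\sqrt{Mb'})$.
- In class (c), SGD has expected squared gradient norm $O(L\Delta/M+\sigma\sqrt{L\Delta/(Mb')})$.

It suffices to take $M=\Theta(S)$ and $Mb'=\Theta(N)$. This is achieved by $\Theta(k)$ workers, each making $\lfloor T/M\rfloor$ queries and sending one message per iteration.

In the convex classes, we project onto the ball of radius $R$. In class (c), a stepsize of at most $1/L$ gives $\|x^{t+1}\|\le2\|x^t\|+(\sqrt{2L\Delta}+\sigma)/L$. In all cases the iterates are bounded independently of $d$. This proves part 2. ∎

## B Proof of Theorem 5.5

### B.1 The number of workers

**Lemma B.1.** Every column of $A$ has squared norm at most $8wJ^2$.

*Proof.* Let $\kappa$ be column $t_0$ of $K$. The squared norm in question is $\kappa^\top\Sigma^{-1}\kappa$.

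Write $\Sigma=\sum_jw_j\Sigma_j$, where $(\Sigma_j)_{tt'}=\beta_j^{|t-t'|}$. This is the covariance of a stationary first-order autoregression. With $\psi(0):=0$, it follows that

$$\psi^\top\Sigma_j^{-1}\psi=\psi(1)^2+\sum_{t\ge2}\frac{(\psi(t)-\beta_j\psi(t-1))^2}{1-\beta_j^2}\le\frac1{\gamma_j}\sum_{t\ge1}(\psi(t)-\beta_j\psi(t-1))^2.$$

Let $\varphi_j(t):=\beta_j^{t-t_0}\mathbf 1_{\{t\ge t_0\}}$, $\varphi_0:=0$ and $\psi_j:=\varphi_j-\varphi_{j-1}$. Then $\kappa=\sum_j\mu_j\psi_j$, where $\mu_j=\sum_{l\ge j}w_l\beta_l\le2w$.

For $\psi_1$, the bound above equals $2$. For $\psi_j$ with $j\ge2$, the differences vanish for $t\le t_0$ and equal $\gamma_j\beta_{j-1}^{t-t_0-1}$ afterwards. The bound is then at most $\gamma_j/\gamma_{j-1}=1/2$. Since $w_j\ge w/J$,

$$\kappa^\top\Sigma^{-1}\kappa=\sup_z\sum_j\big(2\mu_jz^\top\psi_j-w_jz^\top\Sigma_jz\big)\le\sum_j\frac{\mu_j^2}{w_j}\psi_j^\top\Sigma_j^{-1}\psi_j\le8wJ^2.\qquad∎$$

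Using $\gamma<32\ell/H$ and $bH\ge T/2$, we obtain

$$\sum_tn_t\le H+\frac{8wJ^2H\sigma^2}{b\theta}\le H+\frac{32\ell^4\sigma^2R^2}{T\varepsilon_0^2}=O(H+k\log^4H).$$

### B.2 An equivalent process

Put $g^t:=\alpha_t\nabla f(x^t)$. Different cohorts use different samples. Therefore the vectors $y^t-(Ag)^t$ are independent $\mathcal N(0,\tau I)$ vectors, independent of $x^1$. Multiplying by $D$ gives

$$x^{t+1}-x^t=-(Kg)^t+\nu^t,\qquad \nu\sim\mathcal N(0,\tau\Sigma\otimes I)\text{ independent of }x^1. \tag{8}$$

This determines the law of the iterates.

Now take independent $v_j^0\sim\mathcal N(0,w_j\tau I)$ and $\zeta_j^t\sim\mathcal N(0,I)$, and consider

$$\tilde v_j^t=v_j^{t-1}-w_jg^t,\qquad v_j^t=\beta_j\tilde v_j^t+\sqrt{(1-\beta_j^2)w_j\tau}\,\zeta_j^t,\qquad x^{t+1}=x^t+\sum_jv_j^t. \tag{9}$$

Unrolling (9) gives (8), so we may analyze (9). All second moments are finite, because $\nabla f$ grows at most linearly.

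Define

$$\mathcal E_t:=\mathbb Ef(x^t)-f(x^*),\qquad P:=\sum_{t=1}^H\alpha_t\mathcal E_t,\qquad \Gamma:=\sum_{t=1}^H\mathbb E\|g^t\|^2,\qquad \eta_0:=\frac w\gamma.$$

In both classes, $\|\nabla f\|^2\le2L(f-f(x^*))+G^2$. By the choice of $H$,

$$\eta_0\Gamma\le\frac P8+\frac{H\varepsilon_0}{16}. \tag{10}$$

The key quantity is the total energy that the gradients put into buffer $j$:

$$W_j:=\sum_{t=1}^H\frac{\mathbb E\|\tilde v_j^t\|^2-\mathbb E\|v_j^{t-1}\|^2}{2w_j}=-\sum_{t=1}^H\mathbb E\langle g^t,v_j^{t-1}\rangle+\frac{w_j}2\Gamma. \tag{11}$$

We also put $Z:=\sum_j(W_j-6H\gamma_j\theta)_+$.

### B.3 Three lemmas

The first lemma bounds the error in terms of $Z$.

**Lemma B.2.** $P\le39H\varepsilon_0+Z/\gamma$.

*Proof.* Let

$$z^t:=x^t+\sum_j\frac{\beta_j}{\gamma_j}v_j^{t-1},\qquad \eta:=\sum_j\frac{w_j\beta_j}{\gamma_j}\in\Big[\frac{\eta_0}2,2\eta_0\Big].$$

By (9), $z^{t+1}$ equals $z^t-\eta g^t$ plus independent centered noise. The second moment of this noise is $\theta\sum_jw_j(1+\beta_j)/\gamma_j\le3\eta\theta$.

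Expand $\|z^{t+1}-x^*\|^2$, and use convexity in the form $\mathbb E\langle g^t,x^t-x^*\rangle\ge\alpha_t\mathcal E_t$. Summing over $t$ and applying (11) gives

$$P\le\frac{\mathbb E\|z^1-x^*\|^2}{2\eta}+\frac32H\theta+\sum_j\frac{\beta_j}{\gamma_j}W_j.$$

Since $\mathbb E\|z^1-x^*\|^2\le2R^2+\theta\eta/\gamma$, the first two terms sum to at most $33H\varepsilon_0$. The last term is at most $6JH\theta+Z/\gamma$, and $J\theta\le\varepsilon_0$. ∎

The second lemma bounds the sum of the $W_j$.

**Lemma B.3.** $\sum_jW_j\le\varepsilon_0+\gamma(P/4+H\varepsilon_0/16)$.

*Proof.* Sum (11) over $j$. The inner products for $t=1$ have mean zero. For $t\ge2$, convexity gives

$$-\mathbb E\Big\langle g^t,\sum_jv_j^{t-1}\Big\rangle=\mathbb E\langle g^t,x^{t-1}-x^t\rangle\le\alpha_t(\mathcal E_{t-1}-\mathcal E_t).$$

Summation by parts, together with $\alpha_{t+1}-\alpha_t\le\gamma\alpha_t/8$ and $\sum_jw_j\le2w$, yields

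$$\sum_jW_j\le\alpha_1\mathcal E_1+\gamma P/8+w\Gamma.$$

We have $\mathcal E_1\le\max\{LR^2,\sqrt2GR\}\le H\varepsilon_0$ and $\alpha_1=1/H$. The claim follows from (10). ∎

A small sum does not by itself make $Z$ small, since energy could flow from the fast buffers into the slow ones. The third lemma limits this flow.

**Lemma B.4.** $Z\le2\sum_jW_j+\theta\log(\mathbb E\|x^H\|^2/R^2)$.

*Proof.* We track the differential entropy $\mathcal H$ of the state, from $(x^1,v^0)$ to $(x^H,\tilde v^H)$. The first and third updates in (9) translate some variables by a function of the others. They are bijections that preserve Lebesgue measure, so they preserve $\mathcal H$.

Let

$$e_j^t:=\frac{\mathbb E\|\tilde v_j^t\|^2}{2w_j}-\frac\theta2\ge-\frac\theta2.$$

We claim that the second update of buffer $j$ changes $\tau\mathcal H$ by at least

$$\max\{-2\gamma_j\theta,\ -(1-\beta_j^2)e_j^t\}. \tag{12}$$

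For the first bound, scaling by $\beta_j$ changes $\mathcal H$ by $d\log\beta_j\ge-2d\gamma_j$, and adding independent noise cannot decrease it.

For the second bound, let $V=\tilde v_j^t/\sqrt{w_j\tau}$ and $\zeta=\zeta_j^t$, and let $X$ be the rest of the state. Rotate $(V,\zeta)$ into

$$V'=\beta_jV+\sqrt{1-\beta_j^2}\,\zeta,\qquad \zeta'=\beta_j\zeta-\sqrt{1-\beta_j^2}\,V.$$

Rotations preserve entropy, so

$$\mathcal H(X,V)+\mathcal H(\zeta)=\mathcal H(X,V',\zeta')\le\mathcal H(X,V')+\mathcal H(\zeta').$$

By Gibbs' inequality,

$$\mathcal H(\zeta')-\mathcal H(\zeta)\le\tfrac12\big(\mathbb E\|\zeta'\|^2-d\big)=(1-\beta_j^2)e_j^t/\tau.$$

This proves (12). The first bound and the finite second moments also show that every state has finite entropy.

The initial state is a product of Gaussians. By subadditivity and the Gaussian maximum entropy bound, the total change in $\tau\mathcal H$ is at most

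$$\Lambda+\sum_j\frac\theta2\log\Big(1+\frac{2e_j^H}\theta\Big),\qquad \Lambda:=\frac\theta2\log\frac{\mathbb E\|x^H\|^2}{R^2}.$$

The $j$-th summand is at most $e_j^H$. It is also at most $e_j^H/2+\theta/10$, because $\log u\le u/2-1+\log2$.

Next we express $W_j$ through the $e_j^t$. By (9), $\mathbb E\|v_j^t\|^2/(2w_j)=\theta/2+\beta_j^2e_j^t$. Hence

$$W_j=(1-\beta_j^2)\sum_{t<H}e_j^t+e_j^H,\qquad\text{and so}\qquad e_j^H\le W_j+H\gamma_j\theta.$$

Let $\mathcal J:=\{j:W_j>6H\gamma_j\theta\}$. For $j\in\mathcal J$, use the first bound in (12) and the terminal bound $e_j^H/2+\theta/10$. For $j\notin\mathcal J$, use the second bound in (12) and the terminal bound $e_j^H$. Comparing the lower and upper bounds on the entropy change gives

$$-\sum_{j\notin\mathcal J}W_j\le\Lambda+\sum_{j\in\mathcal J}\Big(2H\gamma_j\theta+\frac{e_j^H}2+\frac\theta{10}\Big)\le\Lambda+\sum_{j\in\mathcal J}\Big(\frac{W_j}2+3H\gamma_j\theta\Big).$$

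Adding $\sum_jW_j$ to both sides and rearranging yields $Z/2\le\sum_jW_j+\Lambda$. ∎

### B.4 Completing the proof

The column sums of $K$ are at most $2\eta_0$, and $\mathbb E\|\nu^t\|^2\le2w\theta$. By (8) and (10),

$$\mathbb E\|x^H\|^2\le3\big(R^2+4\eta_0^2H\Gamma+2H^2w\theta\big)\le R^2\Big(H+\frac P{8\varepsilon_0}\Big).$$

Therefore

$$\theta\log\frac{\mathbb E\|x^H\|^2}{R^2}\le\theta\log H+\frac{\theta P}{8H\varepsilon_0}\le\varepsilon_0+\frac{\gamma P}8.$$

Lemmas B.3 and B.4 now give $Z/\gamma\le5P/8+H\varepsilon_0$. By Lemma B.2, $P\le107H\varepsilon_0$.

Finally, $(1+\gamma/8)^{H/2}\ge2^{\gamma H/16}\ge H$, so $\alpha_t=1$ for all $t>H/2$. Jensen's inequality gives

$$\mathbb Ef(\hat x)-f(x^*)\le2P/H\le214\varepsilon_0\le\varepsilon.\qquad∎$$

## C Proof of Theorem 5.6

Let $u\in\{\pm1\}^d$ be uniform. With $F_1$ from Section A.2, set

$$f(x):=\frac{20\varepsilon}d\sum_{c=1}^dF_1\big(\sqrt d\,u_cx_c/R\big).$$

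This function is convex, $320\varepsilon/R^2$-smooth and $20\varepsilon/R$-Lipschitz, with a minimizer of norm $R$. It lies in the required class when $S\ge C$.

Let $E$ be the event that $u_c\hat x_c>0$ for at least $3d/4$ coordinates. By (7), the error is at least $5\varepsilon/2$ outside $E$.

Suppose that $4Q+1\le k/6400$. Fix $\omega$ and a schedule with $|\pi|\le4Q$. At most $(4Q+1)T$ nodes precede the output, and the queries at these nodes depend only on answers at these nodes.

Let $\mathbb P_0$ be the law under which these answers are pure noise. Under $\mathbb P_0$, the output is independent of $u$, so Hoeffding's inequality gives $\mathbb P_0(E)\le e^{-d/8}$.

Given $u$ and the earlier answers, the likelihood ratio of one answer has second moment $\exp(d\|\nabla f(x_v)\|^2/\sigma^2)$ under $\mathbb P_0$. Hence the full likelihood ratio has second moment at most

$$\exp\big(400(4Q+1)d/k\big)\le e^{d/16}.$$

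By the Cauchy–Schwarz inequality, $\mathbb P(E)\le e^{-d/32}$.

Choose $d$ with $2^{nT}e^{-d/32}\le1/4$. A union bound over the schedules, together with Markov's inequality for $|\pi|$, shows that the actual run avoids $E$ with probability at least $1/2$. Its average error is then at least $5\varepsilon/4$, so some instance is not solved. Thus $4Q+1>k/6400$, which gives $Q\ge k/C$. ∎
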